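\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\sat}{sat}

\begin{document}
\title{Sample complexity of practical stabilization by multi-step output feedback for a class of feedback linearizable systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much data a deterministic output feedback controller needs to practically stabilize an unknown discrete-time feedback linearizable system. The plants have order $n$, largest relative degree $d$, additive inputs and a bounded $K$-Lipschitz nonlinearity. The controller uses past outputs and fixes $q$ inputs at a time, where $q$ divides every relative degree. We count the offline samples plus the time instants at which the output exceeds a fixed tolerance, taken below the bound on the nonlinearity. For fixed relative degrees and $K\to\infty$, the optimal worst-case count is $K^{n(d+(q+1)/2)}$ up to logarithmic factors, whereas $O(K^n)$ suffices under state feedback. The lower bound holds without noise, for adaptively designed experiments, and for controllers that keep learning online. It limits every improvement of the $d$-step data-driven predictive control scheme of Alsalti et al. For equal relative degrees, the $d$-step implementation alone raises the optimal exponent from $n(d+1)$ to $n(3d+1)/2$.
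\end{abstract}

\section{Introduction}\label{sec_intro}
In \cite{report,scheme}, Alsalti, Lopez, Berberich, Allg\"ower and M\"uller proposed a data-driven predictive controller for discrete-time multi-input multi-output feedback linearizable systems. Their main result is practical exponential stability when the output noise and the error of a basis function approximation are small enough. The controller sees only past inputs and outputs. Like the linear scheme in \cite{Berberich}, it applies several inputs between two optimizations, in this case as many as the largest relative degree $d$. The required accuracy is governed by \cite[Lemma 1]{report}, in which model errors are multiplied by powers of the Lipschitz constant $K$ of the plant. That analysis does not say how much data this accuracy costs, or whether a better scheme could avoid the cost.

This report answers both questions for deterministic controllers and for plants of order $n$ with additive inputs and a $K$-Lipschitz nonlinearity bounded by one. Let the controller fix $q$ inputs at a time, with $q$ dividing all relative degrees. Charge it for each offline sample and for each time instant at which the output exceeds a tolerance $\beta<1$. For fixed relative degrees and fixed $\beta$, we show that the optimal worst-case charge is
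\begin{equation}\label{eq_E}
K^{E+o(1)}\quad\text{as }K\to\infty,\qquad\text{where}\quad E\coloneqq n\Big(d+\frac{q+1}{2}\Big).
\end{equation}
Under state feedback, $O(K^n)$ suffices. For two outputs of relative degree two, for example, the exponent is at most $4$ with state feedback, exactly $12$ with one-step output feedback, and exactly $14$ with a two-step implementation as used in \cite{report}. The bounds are non-asymptotic. For single-output plants with $K$ a sufficiently large fixed power of $n$, they show that one-step output feedback has complexity $\exp(\Theta(n^2\log n))$, compared with $\exp(O(n\log n))$ for state feedback.

The exponent $n(d+1)$ is what one obtains by sampling the whole state space at resolution $K^{-(d+1)}$. A controller, however, needs an accurate model only where the state goes, and it has a say in where that is. It could try to confine the state to a thin, well-sampled set. The main work is to construct a plant for which this is impossible.

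The closest lower bounds known to us are the following. For linear systems, learning to stabilize can require a number of samples exponential in the controllability index \cite{Tsiamis}, and a start-up cost exponential in the dimension \cite{ChenHazan}. Statistical risk bounds for data-driven predictive control are given in \cite{He}, and minimax rates for Lyapunov-based control from state records, within a prescribed architecture, in \cite{Koochakzadeh}. For Lipschitz uncertainty under state feedback, \cite{XieGuo,LiuGame} study the largest constant for which feedback can keep the state bounded. Delay is known to increase the cost of linear control exponentially \cite{Yu}, while it enters the regret bounds of \cite{Boffi} for parametric adaptive control polynomially, and those of \cite{LiuBandit} for Lipschitz bandits additively. We know of no earlier lower bound for this problem with an exponent in which the order and the relative degree multiply, nor of one that separates multi-step from one-step output feedback.

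Several of our tools are borrowed. Counting mistakes follows \cite{Ho}. Nearest-neighbor control, and the idea of defining an adverse Lipschitz function along the closed-loop trajectory, appear in \cite{XieGuo}. Our upper bound uses Lipschitz interpolation \cite{McShane,Milanese}. Lemma~\ref{lem_sampler} is a triangular, shift-resistant variant of a randomly constructed sampler (cf.\ \cite{Zuckerman}), and plays a role similar to that of a merger \cite{Dvir}. The potential in Lemma~\ref{lem_game} is of Erd\H{o}s--Selfridge type \cite{Erdos}.

\section{Notation}
We write $\Z_{[a,b]}$ for the integers from $a$ to $b$ and $\Z/M$ for the residues modulo $M$. When a residue is used as a number, we mean its representative in $\Z_{[0,M-1]}$. The symbol $\norm{\cdot}$ is the maximum norm, and all distances and Lipschitz constants refer to it. A window of a sequence is denoted by $\mathbf{y}_{[a,b]}$. For a function $\varphi$ on a finite set, $\Ex\varphi$ is its average. The oscillation of a real function is its supremum minus its infimum. Table~\ref{tab_notation} lists the recurring symbols.

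\begin{table}[h]
\caption{Recurring symbols}\label{tab_notation}
\centering
\begin{tabular}{|p{2.2cm}|p{10cm}|}
\hline
\textbf{Symbol} & \textbf{Meaning}\\ \hline
$m,\ n,\ d$ & Number of channels, system order, largest relative degree.\\
$K,\ \beta$ & Lipschitz constant and output tolerance.\\
$q,\ p(k)$ & Number of inputs fixed at a time, and phase $k\bmod q$ of time $k$.\\
$E$ & The exponent in \eqref{eq_E}.\\
$M,\ S,\ \tau$ & Alphabet size, number of replies and notice period in the evasion game.\\
$\theta,\ M_\theta,\ W_\theta$ & A field of the number system in Section~\ref{sec_plant}, its modulus and its weight.\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec_prelim}
Let $d=d_1\geq d_2\geq\dots\geq d_m\geq1$ and $n=\sum_i d_i$. We study the systems
\begin{equation}\label{eq_sys}
y_{i,k+d_i}=u_{i,k}+F_i(\Xi_k),\qquad
\Xi_k=\begin{bmatrix}y_{1,[k,k+d_1-1]}^\top&\cdots&y_{m,[k,k+d_m-1]}^\top\end{bmatrix}^\top,
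\end{equation}
for $i\in\Z_{[1,m]}$ and $k\geq0$. The unknown $F$ belongs to the class
\begin{equation*}
\mathcal{F}_K\coloneqq\{F:\R^n\to[-1,1]^m \mid F\text{ is real-analytic and $K$-Lipschitz},\ F(\mathbf{0})=\mathbf{0}\}.
\end{equation*}
These are the systems of \cite{report} with $\Phi(\mathbf{u},\Xi)=\mathbf{u}+F(\Xi)$ and $K_\Xi\leq K$. A lower bound for them also holds for every larger class.

Put $v_{i,k}\coloneqq y_{i,k+d_i}$ for $k\geq-d_i$. Then \eqref{eq_sys} reads $\mathbf{v}_k=\mathbf{u}_k+F(\Xi_k)$. We index the entries of a state by pairs $(i,l)$ with $l\in\Z_{[1,d_i]}$, so that entry $(i,l)$ of $\Xi_k$ is $v_{i,k-l}$.

\begin{definition}\label{def_controller}
A \emph{$q$-step controller with $N$ samples} first selects $N$ points of $\R^n$ and receives the value of $F$ at each of them. Each point may depend on the earlier values. Then, at each time $t\in\{0,q,2q,\dots\}$, it selects $\mathbf{u}_{[t,t+q-1]}$ as a function of these samples and of $\mathbf{y}_{[0,t-1]}$. All selections are made by arbitrary deterministic maps, defined for all arguments.
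\end{definition}

\begin{definition}
A \emph{mistake} is a time $k\geq0$ with $\norm{\mathbf{y}_k}>\beta$. The \emph{sample complexity} is
\begin{equation*}
\mathcal{N}_q(K,\beta)\coloneqq\inf\Big(N+\sup_{F\in\mathcal{F}_K,\ \norm{\Xi_0}\leq1}\#\{k\geq0\mid\norm{\mathbf{y}_k}>\beta\}\Big),
\end{equation*}
where the infimum is over all $N$ and all $q$-step controllers with $N$ samples.
\end{definition}

\begin{remark}
A recorded trajectory with $N$ inputs reveals at most $N$ values of $F$. Hence Definition~\ref{def_controller} covers the single experiment of \cite{report}, as well as closed-loop experiments and experiments with resets. As in \cite{report}, the last output available at time $t$ is $\mathbf{y}_{t-1}$. Neither the size of the inputs nor the memory of the controller is restricted.
\end{remark}

\begin{remark}\label{rem_state}
The zero input gives $\norm{\mathbf{y}_k}\leq1$, so only tolerances $\beta<1$ are of interest. Suppose that $\Xi_k$ were available at time $k$. One could then cover $[-1,1]^n$ by $\lceil K/\beta\rceil^n$ cubes of side $2\beta/K$, sample their centers, and cancel the value of $F$ at the center nearest to $\Xi_k$. This gives $\norm{\mathbf{v}_k}\leq\beta$ for all $k\geq0$, and hence at most $d$ mistakes.
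\end{remark}

The following assumption is in force from now on.

\begin{assumption}\label{asmp}
It holds that $K\geq4$ and $0<\beta<1$, and $q$ divides each of $d_1,\dots,d_m$.
\end{assumption}

This allows $q=1$ for arbitrary relative degrees, and $q=d$ when they are all equal. For $k\in\Z$, we call $p(k)\coloneqq k\bmod q\in\Z_{[0,q-1]}$ the \emph{phase} of $k$. Each phase occurs equally often among $d_i$ consecutive times. Therefore
\begin{equation}\label{eq_Esum}
\sum_{i=1}^m\sum_{l=1}^{d_i}\big(d+1+p(k-l)\big)=E\qquad\text{for every }k.
\end{equation}

The analysis has four parts. Section~\ref{sec_upper} gives a controller that attains the exponent $E$. Section~\ref{sec_game} studies a finite game on $M^E$ positions in which no small set can be reached by force. Section~\ref{sec_plant} builds a plant that executes the moves of this game and has Lipschitz constant close to $M$. Section~\ref{sec_main} combines the game and the plant to prove the lower bound.

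\section{Multi-step predictive control scheme: Proof of the upper bound}\label{sec_upper}
In this section, each output measurement and each sample may carry an error of size at most $w^*$. The controller stores pairs $(\tilde x,\tilde f)$ with $\norm{\tilde x-x}\leq w^*$ and $\norm{\tilde f-F(x)}\leq w^*$, where $x$ ranges over a finite set $X$. The pair $(\mathbf{0},\mathbf{0})$ is always stored. The prediction model is
\begin{equation*}
\hat F_i(\Xi)\coloneqq\sat\Big(\min_{(\tilde x,\tilde f)}\big(\tilde f_i+K\norm{\Xi-\tilde x}\big)\Big),
\end{equation*}
where $\sat$ is the projection onto $[-1,1]$. This model is $K$-Lipschitz. Every term of the minimum is at least $F_i(\Xi)-(K+1)w^*$, and the term belonging to $x$ is at most $F_i(\Xi)+2K\norm{\Xi-x}+(K+1)w^*$. Hence
\begin{equation}\label{eq_model}
\norm{\hat F(\Xi)-F(\Xi)}\leq2K\big(\operatorname{dist}(\Xi,X)+w^*\big).
\end{equation}

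The controller applies $\mathbf{u}_k=\mathbf{0}$ for $k<d$. At each multiple $t\geq d$ of $q$, it takes the measured value of $\Xi_{t-d}$ as $\hat\Xi_{t-d}$. From there it simulates \eqref{eq_sys} with $\hat F$ in place of $F$, using the recorded inputs before time $t$ and the new inputs
\begin{equation}\label{eq_law}
\mathbf{u}_k=-\hat F(\hat\Xi_k),\qquad k\in\Z_{[t,t+q-1]}.
\end{equation}
It then applies these $q$ inputs. In the \emph{offline version}, the stored pairs are fixed in advance. In the \emph{online version}, there are no offline samples, and at time $t$ the controller stores the measured values of $(\Xi_s,\mathbf{v}_s-\mathbf{u}_s)$ for $0\leq s<t-d$. Both versions use only $\mathbf{y}_{[0,t-1]}$. Define
\begin{equation*}
\rho_*\coloneqq\beta K^{1-q},\qquad n_{\rm s}\coloneqq2+\lfloor\log_2(1/\rho_*)\rfloor,\qquad N_0\coloneqq q\,n_{\rm s}\,81^nK^E.
\end{equation*}

\begin{theorem}\label{thm_upper}
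Let Assumption~\ref{asmp} hold and let $w^*\leq\beta/(20K^{d+q})$. For all $F\in\mathcal{F}_K$ and $\norm{\Xi_0}\leq1$, the controller \eqref{eq_law} satisfies $\norm{\mathbf{u}_k}\leq1$ and the following.
\begin{itemize}
\item[(i)] With a suitable set of at most $N_0$ sampling points, independent of $F$ and $\Xi_0$, the offline version gives
\begin{equation*}
\norm{\mathbf{v}_k}\leq\max\big\{\beta,\ 2K^{q-1}2^{-\lfloor k/(3d)\rfloor}\big\},\qquad k\geq0,
\end{equation*}
and makes at most $4dn_{\rm s}$ mistakes.
\item[(ii)] The online version makes at most $10d^3n_{\rm s}N_0$ mistakes.
\end{itemize}
\end{theorem}

\begin{proof}
The saturation gives $\norm{\mathbf{u}_k}\leq1$, and thus $\norm{\mathbf{v}_k}\leq2$. For $k,s\geq0$, let
\begin{equation*}
\rho_k\coloneqq\norm{\mathbf{v}_k}K^{-p(k)},\qquad r_s\coloneqq\max\Big\{\rho_*,\ \max_{i,l}|v_{i,s-l}|K^{-p(s-l)}\Big\}\in[\rho_*,2].
\end{equation*}
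Call $s$ \emph{covered} if $\Xi_s$ is within $r_s/(20K^{d+1})$ of a sampling point (offline version), or of some $\Xi_{s'}$ with $0\leq s'\leq s-2d$ (online version).

Let $k\geq3d$ and $t=k-p(k)$, and suppose that all $s\in\Z_{[t-d,k]}$ are covered. The covering points are stored at time $t$, because $k-2d<t-d$. Put $\Delta_s=\norm{\Xi_s-\hat\Xi_s}$ and $\eta=w^*+\max_{s\in\Z_{[t-d,k]}}r_s/(20K^{d+1})$. By \eqref{eq_model}, we have $\Delta_{t-d}\leq\eta$ and $\Delta_{s+1}\leq K\Delta_s+2K\eta$. The latter implies $\Delta_{s+1}+4\eta\leq K(\Delta_s+4\eta)$. The predicted value of $\mathbf{v}_k$ is zero, so
\begin{equation*}
\norm{\mathbf{v}_k}\leq\Delta_{k+1}\leq5\eta K^{d+1+p(k)}.
\end{equation*}
Since $w^*\leq\rho_*/(20K^{d+1})$, we obtain
\begin{equation}\label{eq_contract}
\rho_k\leq\tfrac12\max\{\rho_*,\rho_{k-1},\dots,\rho_{k-3d}\}.
\end{equation}

Label each time $s$ by its phase and by the integer $j\in\Z_{[0,n_{\rm s}-1]}$ with $2^{-j}<r_s\leq2^{1-j}$. The states with a given label lie in a box with half-sides $2^{1-j}K^{p(s-l)}$. By \eqref{eq_Esum}, this box can be covered by
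\begin{equation*}
\prod_{i,l}\big\lceil80K^{d+1+p(s-l)}\big\rceil\leq81^nK^E
\end{equation*}
cubes of side $2^{-j}/(20K^{d+1})$. Over all labels, there are at most $N_0$ cubes.

For (i), sample the centers of the cubes. Then every time is covered, and \eqref{eq_contract} gives $\rho_k\leq\max\{\rho_*,2^{1-\lfloor k/(3d)\rfloor}\}$ by induction. This is the stated estimate. Since $2^{1-n_{\rm s}}\leq\rho_*$, there is no mistake from time $3dn_{\rm s}+d$ on.

For (ii), assign each time $s$ to a cube that has its label and contains $\Xi_s$. If $s'\leq s-2d$ is assigned to the same cube, then $s$ is covered. Thus at most $2dN_0$ times are uncovered. If $k\geq3dn_{\rm s}$ and all times in $\Z_{[k-3dn_{\rm s}+1,k]}$ are covered, then $n_{\rm s}$ applications of \eqref{eq_contract} give $\rho_k\leq\rho_*$. Hence $\norm{\mathbf{v}_k}>\beta$ for at most $3dn_{\rm s}(1+2dN_0)$ values of $k\geq0$. Each of them causes at most $d$ mistakes, and so does the initial state. The total is at most $10d^3n_{\rm s}N_0$.
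\end{proof}

\section{An evasion game}\label{sec_game}
Let $G$ be a finite abelian group with $|G|\geq2$. We regard $z=(z_0,\dots,z_{J-1})\in G^J$ as a word whose most significant digit is $z_{J-1}$, and we call $(z_j,\dots,z_{J-1})$ its \emph{$j$-tail}. A map $H:G^J\times\Z_{[1,S]}\to G^J$ is \emph{triangular} if each component $H_j(z,\xi)$ depends only on $\xi$ and the $j$-tail of $z$. This restriction will keep the Lipschitz constant of the plant small.

\begin{lemma}\label{lem_sampler}
Let $0<\epsilon<1$ and $S\geq48J^5\epsilon^{-4}\ln|G|$. There is a triangular map $H$ such that, for every $\varphi:G^J\to[0,1]$, the fraction of words $z$ with
\begin{equation}\label{eq_bad}
\max_{b\in G^J}\frac1S\sum_{\xi=1}^S\varphi\big(b+H(z,\xi)\big)>\Ex\varphi+\epsilon
\end{equation}
is at most $\epsilon\,\Ex\varphi$.
\end{lemma}

\begin{proof}
Put $Q=|G|^J$ and $\eta=\epsilon/(2J)$, so that $S\geq3\eta^{-4}\ln Q$. Choose the values $H_j(c,\xi)$, for all $j$, all $j$-tails $c$ and all $\xi$, independently and uniformly in $G$.

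Fix $j$. A \emph{test} is a function $\psi$ on $j$-tails with values in $\eta\Z\cap[0,1]$. Its size is the integer $|\psi|=\sum_c\psi(c)/\eta$. Let $\psi^+$ be the average of $\psi$ over digit $j$. We also view $\psi$ and $\psi^+$ as functions of words. Call a $j$-tail $c$ \emph{exceptional} for $\psi$ if, for some $b\in G^J$,
\begin{equation}\label{eq_exceptional}
\frac1S\sum_{\xi=1}^S(\psi-\psi^+)\big(b+H(z,\xi)\big)>\eta,
\end{equation}
where $z$ has $j$-tail $c$. By triangularity, the choice of $z$ does not matter.

Condition on $H_{j+1},\dots,H_{J-1}$. For fixed $\psi$, $c$ and $b$, the summands in \eqref{eq_exceptional} are independent and have mean zero, and each ranges over an interval of length at most one. By Hoeffding's inequality and a union bound over $b$, the tail $c$ is exceptional with probability at most $Qe^{-2\eta^2S}\leq Q^{1-6/\eta^2}$. These events are independent for different $c$.

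Suppose that some test $\psi$ has $a>\eta^2|\psi|$ exceptional tails. Then $a\geq1$. There are at most $(Q+1)^{a/\eta^2}\leq Q^{2a/\eta^2}$ tests of size at most $a/\eta^2$, and at most $Q^a$ sets of $a$ tails. The probability that this happens for some $j$ is therefore at most
\begin{equation*}
J\sum_{a\geq1}Q^{a(2-4/\eta^2)}\leq\frac{J}{Q^2-1}<1.
\end{equation*}
Fix an $H$ for which every test $\psi$ has at most $\eta^2|\psi|$ exceptional tails.

Given $\varphi$, let $\varphi_j$ be its average over the digits $0,\dots,j-1$, so that $\varphi_0=\varphi$ and $\varphi_J=\Ex\varphi$. Put $\psi_j=\eta\lfloor\varphi_j/\eta\rfloor$. Then $\varphi_j\leq\psi_j+\eta$ and $\varphi_{j+1}\geq\psi_j^+$, which gives
\begin{equation*}
\varphi-\Ex\varphi\leq\frac\epsilon2+\sum_{j=0}^{J-1}(\psi_j-\psi_j^+).
\end{equation*}
Thus \eqref{eq_bad} implies that, for some $j$, the $j$-tail of $z$ is exceptional for $\psi_j$. For each $j$, the fraction of such words is at most $\eta^2|\psi_j|/|G|^{J-j}\leq\eta\,\Ex\varphi$. Summing over $j$ proves the claim.
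\end{proof}

We now define the game. Fix an integer $M\geq2$ and put
\begin{equation}\label{eq_gameparam}
\tau\coloneqq d\lceil E\log_2M\rceil,\qquad\epsilon\coloneqq\frac1{20\tau^2},\qquad S\coloneqq\big\lceil48(d+q)^5\epsilon^{-4}m\ln M\big\rceil.
\end{equation}
For each phase $p$, let $H^p$ be given by Lemma~\ref{lem_sampler} with $G=(\Z/M)^m$ and $J=d+p+1$.

There are $n$ \emph{registers} $(i,s)$, with $i\in\Z_{[1,m]}$ and $s\in\Z_{[0,d_i-1]}$. Register $(i,s)$ holds $d+p(s)+1$ digits from $\Z/M$. A \emph{position} $\zeta$ specifies the contents of all registers. By \eqref{eq_Esum}, the set $\mathcal{Z}$ of positions has $M^E$ elements.

Step $k\geq0$ acts on the $m$ registers $(i,k\bmod d_i)$. By Assumption~\ref{asmp}, they have the same length and together form a word $z\in G^{d+p(k)+1}$. The \emph{pursuer} selects a word $b$ of this length, and the \emph{evader} replies with $\xi\in\Z_{[1,S]}$. The position $\zeta_{k+1}$ is obtained from $\zeta_k$ by replacing $z$ with $b+H^{p(k)}(z,\xi)$.

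\begin{lemma}\label{lem_game}
Let $D_0,D_1,\ldots\subseteq\mathcal{Z}$ have at most $M^E/(60\tau)$ elements each. Suppose that $D_0,\dots,D_\tau$ are announced before the evader chooses $\zeta_0$, and that $D_{k+\tau}$ is announced before step $k$, possibly depending on the earlier play. Then the evader can ensure $\zeta_k\notin D_k$ for all $k\geq0$.
\end{lemma}

\begin{proof}
For $\varphi:\mathcal{Z}\to\R$, let $(\mathcal{T}_k\varphi)(\zeta)$ be the maximum over $b$ of the average over $\xi$ of $\varphi(\zeta_{k+1})$, given $\zeta_k=\zeta$. The operator $\mathcal{T}_k$ is monotone and commutes with the addition of constants. Let $\mathcal{A}_k\varphi$ be the average of $\varphi$ over the registers on which step $k$ acts.

Let $\varphi$ take values in $[0,1]$. Applying Lemma~\ref{lem_sampler} with the other registers held fixed gives $\mathcal{T}_k\varphi\leq\epsilon+\max\{\mathcal{A}_k\varphi,\chi\}$, where $\chi$ is an indicator function with $\Ex\chi\leq\epsilon\,\Ex\varphi$. By induction on $j$, there is a function $\varphi':\mathcal{Z}\to[0,1]$ such that
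\begin{equation}\label{eq_iterate}
\mathcal{T}_k\cdots\mathcal{T}_{k+j-1}\varphi\leq j\epsilon+\varphi',\qquad
\varphi'\geq\mathcal{A}_k\cdots\mathcal{A}_{k+j-1}\varphi,\qquad
\Ex\varphi'\leq(1+\epsilon)^j\,\Ex\varphi.
\end{equation}
Any $d$ consecutive steps act on every register. For $j=d$, we therefore have $\varphi'\geq\Ex\varphi$. The function $\varphi''=\varphi'-\Ex\varphi$ takes values in $[0,1]$, and $(1+\epsilon)^d\leq3/2$ gives
\begin{equation*}
\mathcal{T}_k\cdots\mathcal{T}_{k+d-1}\varphi\leq d\epsilon+\Ex\varphi+\varphi'',\qquad\Ex\varphi''\leq\tfrac12\Ex\varphi.
\end{equation*}
Apply this estimate $\tau/d$ times. The last remainder is nonnegative and has average at most $M^{-E}\Ex\varphi$, so it is bounded everywhere by $\Ex\varphi$. Hence
\begin{equation}\label{eq_mix}
\mathcal{T}_k\cdots\mathcal{T}_{k+\tau-1}\varphi\leq\tau\epsilon+3\,\Ex\varphi.
\end{equation}

For $k\leq s$, let $V_{s,k}=\mathcal{T}_k\cdots\mathcal{T}_{s-1}\mathbf{1}_{D_s}$, with $V_{s,s}=\mathbf{1}_{D_s}$. Put $\delta=1/(10\tau)$. By \eqref{eq_mix}, $V_{k+\tau,k}\leq\delta$ everywhere. By \eqref{eq_iterate}, $\Ex V_{s,0}\leq\delta$ for $s\leq\tau$. With $\kappa=1+1/\tau$, define
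\begin{equation*}
U_k\coloneqq\sum_{s=k}^{k+\tau}\kappa^{s-k}V_{s,k}(\zeta_k),\qquad\bar U\coloneqq e(\tau+1)\delta<1.
\end{equation*}
Since $\kappa^\tau\leq e$, averaging shows that some $\zeta_0$ has $U_0\leq\bar U$. Suppose that $U_k\leq\bar U$. For any $b$, averaging over $\xi$ yields a reply with
\begin{equation*}
\sum_{s=k+1}^{k+\tau}\kappa^{s-k-1}V_{s,k+1}(\zeta_{k+1})\leq U_k/\kappa.
\end{equation*}
This reply uses only announced sets. Whatever $D_{k+\tau+1}$ is, it follows that $U_{k+1}\leq\bar U/\kappa+e\delta=\bar U$. Thus $\mathbf{1}_{D_k}(\zeta_k)\leq U_k<1$ for all $k$.
\end{proof}

\section{Nominal plant: Construction and Lipschitz bound}\label{sec_plant}
The state will store the position of the game in its digits, and the inputs will determine the moves of the pursuer. Each reply of the evader will enter as a tiny perturbation of the first channel. The plant amplifies this perturbation by a factor close to $K$ per step, and acts on it before the controller can respond. In this section, we build the part of the plant that does not depend on the controller. We work with integers and rescale in Section~\ref{sec_main}.

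We use a mixed-radix number system whose places are called \emph{fields}. The least significant field is the \emph{clock}. It is followed by the \emph{levels} $j=0,\dots,d+q-1$. Level $j$ consists of a \emph{data field} $(j,*)$, followed by $q$ \emph{message fields} $(j,0),\dots,(j,q-1)$. There are $\nu=1+(d+q)(q+1)$ fields in total. Put
\begin{equation}\label{eq_plantparam}
\Gamma\coloneqq3m\nu+1,\qquad R\coloneqq2S\Gamma+1,\qquad\Lambda\coloneqq(\Gamma R)^q,\qquad B\coloneqq\Gamma M\Lambda.
\end{equation}
Note that $R>\tau$. A field $\theta$ has \emph{modulus} $M_\theta=M$ if it is a data field, and $M_\theta=R$ otherwise. Its radix is $\Gamma M_\theta$, and its \emph{weight} $W_\theta$ is the product of the radices of all lower fields. The digit of $x\in\Z$ in field $\theta$ is
\begin{equation*}
x[\theta]\coloneqq\lfloor x/W_\theta\rfloor\bmod\Gamma M_\theta.
\end{equation*}
Write $W_j\coloneqq\Gamma RB^j$ and $P\coloneqq W_{d+q}$. Then
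\begin{equation}\label{eq_weights}
W_{(j,*)}=W_j,\qquad W_{j+1}/\Lambda\leq W_{(j,p)}\leq W_{j+1}/(\Gamma R).
\end{equation}

The clock and the fields of levels $0,\dots,d+p$ are called \emph{active in phase $p$}. An integer $x$ is \emph{$p$-regular} if $x[\theta]<(\Gamma-1)M_\theta$ for all these fields. Let $\Sigma_p$ be the sum of $M_\theta W_\theta$ over the same fields. Then $(\Gamma-1)\Sigma_p<W_{d+p+1}$.

The next lemma shows that carries can be prevented, and that regular integers can be read by Lipschitz functions.

\begin{lemma}\label{lem_digits}
The number system has the following properties.
\begin{itemize}
\item[(i)] For every phase $p$ and all $c_1,\dots,c_m\in\Z$, there is a $\gamma\in\Z_{[0,\Gamma-1]}$ such that $(c_i+\gamma\Sigma_p)[\theta]<(\Gamma-2)M_\theta$ for all $i$ and all $\theta$ active in phase $p$.
\item[(ii)] There are maps $a_\theta:\R\to\R/M_\theta\Z$, with $a_\theta(0)=0$ and Lipschitz constant at most $\Gamma^{q^2}/W_\theta$, such that the following holds for every $p$ and every $p$-regular $x$. If $\theta$ is active in phase $p$, then $a_\theta(x)=x[\theta]\bmod M_\theta$. Otherwise, $a_\theta(x)$ depends only on $\lfloor x/W_{d+p+1}\rfloor$.
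\end{itemize}
\end{lemma}

\begin{proof}
(i) The digit in question is congruent modulo $\Gamma M_\theta$ to $c_i[\theta]+\gamma M_\theta$ plus a carry of $0$ or $1$. The inequality can therefore fail only if $(c_i[\theta]+\gamma M_\theta)\bmod\Gamma M_\theta$ is one of the $2M_\theta+1$ largest residues. This excludes at most three values of $\gamma$ for each pair $(i,\theta)$, and at most $3m\nu<\Gamma$ values altogether.

(ii) Let $\fl:\R\to\R$ be the continuous function that equals $j$ on $[j,j+1-1/\Gamma]$ for each $j\in\Z$ and is affine in between. It is $\Gamma$-Lipschitz. For the clock and the levels $0,\dots,d$, put $g_\theta(x)=\fl(x/W_\theta)$. For the remaining $q^2-1$ fields, put
\begin{equation*}
g_\theta(x)=\fl\big(g_{\theta^-}(x)/(\Gamma M_{\theta^-})\big),
\end{equation*}
where $\theta^-$ is the field just below $\theta$. Let $a_\theta$ be $g_\theta$ modulo $M_\theta$. The Lipschitz bound follows, since at most $q^2$ copies of $\fl$ are composed.

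Let $x$ be $p$-regular and let $\theta^-$ be active. Then the fractional parts of $x/W_\theta$ and of $\lfloor x/W_{\theta^-}\rfloor/(\Gamma M_{\theta^-})$ are both less than $1-1/\Gamma$. By induction, $g_\theta(x)=\lfloor x/W_\theta\rfloor$ for all active fields, and also for the first inactive field if there is one. That field has weight $W_{d+p+1}$, and all later $g_\theta$ are functions of its value.
\end{proof}

The nominal map $F^0:\R^n\to\R^m$ is a sum of scalar \emph{terms}. Each term is a function of finitely many \emph{readings}, by which we mean values of some $a_\theta$ at entries of the state. We specify each term for integer readings only. Distinct integer points of a product of the circles $\R/M_\theta\Z$ are at distance at least one. By McShane's extension theorem \cite{McShane} and truncation, each term extends to all readings with the same upper and lower bounds, and with Lipschitz constant at most its oscillation. We fix such extensions.

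Let $x^{\rm new}$ be entry $(1,1)$ of the state and $x_i^{\rm old}$ entry $(i,d_i)$. In $\Xi_k$, these are $v_{1,k-1}$ and $v_{i,k-d_i}$. Identify the $R-1$ nonzero residues modulo $R$ with the triples
\begin{equation*}
(\xi,\gamma,\varsigma)\in\Z_{[1,S]}\times\Z_{[0,\Gamma-1]}\times\{-1,1\},
\end{equation*}
and put $A\coloneqq6qP(1+\beta)/(1-\beta)$. For each $p\in\Z_{[0,q-1]}$, the map $F^0$ contains the following terms.
\begin{itemize}
\item \emph{Relay terms.} For $0\leq j<d+p-1$, the first component contains $W_{(j+1,p)}\,a_{(j,p)}(x^{\rm new})$.
\item \emph{Action terms of phase $p$.} They all read $a_{(d+p-1,p)}(x^{\rm new})$ and vanish when this reading is zero. When it equals $(\xi,\gamma,\varsigma)$, they are:
\begin{itemize}
\item[(a)] $W_j\,[H^p_j(z,\xi)]_i$ in component $i$, for each $j\in\Z_{[0,d+p]}$, where $z_l=\big(a_{(l,*)}(x_{i'}^{\rm old})\big)_{i'=1}^m$ and only $z_j,\dots,z_{d+p}$ are read;
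\item[(b)] $\gamma\Sigma_p$ in every component;
\item[(c)] $\varsigma A$ in the first component, for $p=q-1$ only.
\end{itemize}
\end{itemize}
The relay terms move a message up by one level. The terms (a) execute a move of the game, the terms (b) prevent carries, and the term (c) causes a mistake. The plant is time-invariant, so the terms of all phases are present at all times.

\begin{lemma}\label{lem_plant}
Let $\Theta\coloneqq qd\,\Gamma^{q^2}B\Lambda/(1-\beta)$. Then $F^0(\mathbf{0})=\mathbf{0}$, and $F^0$ is $29\Theta$-Lipschitz. In each component, the sum of all terms other than (c) has absolute value at most $2qP$.
\end{lemma}

\begin{proof}
At the origin, all readings vanish, and hence so do all terms. By Lemma~\ref{lem_digits}(ii), the Lipschitz constant of a term is at most $\Gamma^{q^2}$ times its oscillation, divided by the smallest weight of a field that it reads. From \eqref{eq_weights}, we have the following bounds.
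\begin{center}
\begin{tabular}{l|cccc}
Term & relay & (a) & (b) & (c)\\ \hline
Oscillation at most & $W_{j+2}$ & $W_{j+1}$ & $W_{d+p+1}$ & $2A$\\
Smallest weight at least & $W_{j+1}/\Lambda$ & $W_j/\Lambda$ & $W_{d+p}/\Lambda$ & $P/(B\Lambda)$
\end{tabular}
\end{center}
The quotient is at most $B\Lambda$ for the first three types, and each component has at most $q(2(d+q)+1)\leq5qd$ such terms. For (c), the quotient is at most $24qB\Lambda/(1-\beta)$. This proves the Lipschitz bound.

The relay terms write to different fields, so their sum is at most $\Sigma_{q-1}\leq P/3$. For each phase, the terms (a) of one component sum to at most $P/3$, and (b) is at most $P$. All these terms are nonnegative, and $P/3+4qP/3\leq2qP$.
\end{proof}

\section{Practical stabilization: Proof of the lower bound and main result}\label{sec_main}
Given a controller, we now perturb $F^0$ at points that have not been sampled. The game supplies a new such point at every step.

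\begin{theorem}\label{thm_lower}
Let Assumption~\ref{asmp} hold. Let $M\geq2$ be an integer such that $K\geq32\Theta$, and put $T=\lfloor M^E/(120\tau)\rfloor$, with $\tau$ from \eqref{eq_gameparam} and $\Theta$ from Lemma~\ref{lem_plant}. For every $q$-step controller with $N<T$ samples, there are $F\in\mathcal{F}_K$ and $\norm{\Xi_0}\leq1$ for which the noise-free closed loop makes at least $\lfloor T/q\rfloor$ mistakes.
\end{theorem}

\begin{proof}
Measure all signals in units of $h\coloneqq(1-\beta)/(12qP)$. This does not change Lipschitz constants. The bounds on $F$ and $\Xi_0$ become $1/h$, and the tolerance becomes $\beta/h$. By the definition of $A$,
\begin{equation}\label{eq_scale}
hP<1,\qquad h(A+3qP)=\frac{3+\beta}4<1,\qquad h(A-3qP)=\frac{1+3\beta}4>\beta.
\end{equation}
Answer the offline queries with $F^0$. Let $X$ consist of the sampling points and the origin. Round each point of $X$ to a nearest integer vector, and call the resulting set $\hat X$. Then $|\hat X|\leq T$, and every integer vector outside $\hat X$ is at distance at least $1/2$ from $X$.

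\emph{Step 1: Form of the trajectory.} Let $\iota(k)\coloneqq k-p(k)-d$, which is nondecreasing on $\Z$. When the controller selects $\mathbf{u}_k$, it has seen $v_{1,s}$ only for $s<\iota(k)$. We will place a message for time $k$ in the unseen entries $v_{1,\iota(k)},\dots,v_{1,k-1}$. At time $s$, this message occupies the field
\begin{equation*}
\theta(k,s)\coloneqq\big(s-\iota(k),\,p(k)\big).
\end{equation*}
Specifically, we construct integers $\bar v_{i,s}$ for $s\geq-d_i$, and numbers $\mu_{k,s}\in\Z_{[0,R-1]}$ for $k\geq0$ and $\iota(k)\leq s\leq k$. We then set
\begin{equation}\label{eq_traj}
v_{1,s}=\bar v_{1,s}+\sum_{k\geq0:\ \iota(k)\leq s<k}\mu_{k,s}W_{\theta(k,s)},\qquad v_{i,s}=\bar v_{i,s}\quad(i\geq2).
\end{equation}
Let $\bar\Xi_k$ and $\Xi_k$ be the states formed from $\bar v$ and $v$, respectively. The construction will ensure two properties.
\begin{itemize}
\item[(P1)] Each $\bar v_{i,s}$ is $p(s)$-regular, its digits in the active message fields are less than $(\Gamma-2)R$, and its clock digit is $s\bmod R$.
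\item[(P2)] For $k\geq0$ and $\iota(k)\leq s<k$, it holds that $\mu_{k,s+1}\equiv\mu_{k,s}+\bar v_{1,s}[\theta(k,s)]\pmod R$.
\end{itemize}

We first record their consequences. For fixed $s$, the occupied fields in \eqref{eq_traj} are distinct, because $\iota(k)$ and $p(k)$ determine $k$. They are active in phase $p(s)$, because $s-\iota(k)\leq s-\iota(s)=d+p(s)$. By (P1), the addition in \eqref{eq_traj} produces no carry, and $v_{1,s}$ is $p(s)$-regular. Thus $v_{1,s}$ and $\bar v_{1,s}$ have the same digits in all unoccupied fields. By Lemma~\ref{lem_digits}(ii), they also have the same readings in all unoccupied fields, including the inactive ones. In the occupied fields, (P2) gives
\begin{equation}\label{eq_read}
a_{\theta(k,s)}(v_{1,s})=\mu_{k,s+1}.
\end{equation}

Now consider $F^0(\Xi_k)$ for $k\geq0$. Message fields are read only in the entry $v_{1,k-1}$. Its occupied fields are
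\begin{equation*}
\theta(k',k-1)=\big(d+p(k')-1-(k'-k),\ p(k')\big),\qquad k'\geq k,\quad\iota(k')<k.
\end{equation*}
The field with $k'=k$ is read exactly by the action terms of phase $p(k)$, which receive the value $\mu_{k,k}$. A field with $k'>k$ is read by exactly one relay term, whose value is $\mu_{k',k}W_{\theta(k',k)}$ by \eqref{eq_read}. Call all other terms \emph{idle at time $k$}. Which terms are idle depends only on $k$, and they have the same values at $\Xi_k$ as at $\bar\Xi_k$. Denote their sum by $I_k\in\R^m$. It can be computed from $\bar\Xi_k$ without knowing any message.

\emph{Step 2: The forbidden sets.} For an integer state $\Xi$ and $k\geq0$, define a position $Z_k(\Xi)\in\mathcal{Z}$ as follows. Register $(i,(k-l)\bmod d_i)$ holds the digits of entry $(i,l)$ of $\Xi$ in the data fields of levels $0,\dots,d+p(k-l)$, reduced modulo $M$. We play the game of Section~\ref{sec_game} with
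\begin{equation}\label{eq_forbidden}
D_k\coloneqq Z_k\Big(\hat X\cup\big\{\bar\Xi_s\mid0\leq s<\min\{k-\tau,T\}\big\}\Big).
\end{equation}
These sets have at most $2T\leq M^E/(60\tau)$ elements. The sets $D_0,\dots,D_\tau$ depend only on $\hat X$, and $D_{k+\tau}$ involves only states $\bar\Xi_s$ with $s<k$. The evader can therefore use the strategy of Lemma~\ref{lem_game}. We will maintain
\begin{itemize}
\item[(P3)] $Z_k(\bar\Xi_k)=\zeta_k$.
\end{itemize}

\emph{Step 3: Recursive construction.} Let $\zeta_0$ be the initial position chosen by the evader. For $-d_i\leq s<0$, let $\bar v_{i,s}\in\Z_{[0,P-1]}$ have clock digit $s\bmod R$, active data digits in $\Z_{[0,M-1]}$ as prescribed by (P3), and all other digits zero. Then (P1) holds for these entries.

At the start of stage $k\geq0$, all $\bar v_{i,s}$ with $s<k$ and all $\mu_{k',s}$ with $k'<k$ have been defined. If $s<\iota(k)$, every index $k'$ in the sum for $v_{1,s}$ satisfies $\iota(k')<\iota(k)$, and hence $k'<k$. So $v_{1,s}$ is already determined for $s<\iota(k)$. The other channels are determined for all $s<k$. Consequently, every output on which $\mathbf{u}_k$ depends is known, and we can evaluate the controller to obtain $\mathbf{u}_k$. With $p=p(k)$, proceed as follows.
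\begin{enumerate}
\item Choose $\varsigma\in\{-1,1\}$ with $\varsigma u_{1,k}\geq0$. Let $c_i=\lfloor u_{i,k}+I_{k,i}\rfloor$, except that $c_1=\lfloor u_{1,k}+I_{k,1}+\varsigma A\rfloor$ if $p=q-1$.
\item Take $\gamma$ from Lemma~\ref{lem_digits}(i) and put $c_i'=c_i+\gamma\Sigma_p$.
\item Let the pursuer play the word $b$ with $b_j=\big(c_i'[(j,*)]\bmod M\big)_{i=1}^m$ for $j\in\Z_{[0,d+p]}$. Let $\xi$ be the reply of the evader, and let $z$ be the word of $\zeta_k$ on which step $k$ acts.
\item Define $\bar v_{i,k}$ as $c_i'+\sum_{j=0}^{d+p}W_j[H^p_j(z,\xi)]_i$, with its clock digit replaced by $k\bmod R$.
\item Let $\mu_{k,k}$ be the residue that encodes $(\xi,\gamma,\varsigma)$. Define $\mu_{k,k-1},\dots,\mu_{k,\iota(k)}$ backwards by (P2).
\end{enumerate}
By the choice of $\gamma$, the addition in 4) produces no carry, and (P1) holds for $\bar v_{i,k}$. The active data digits of the new entries, reduced modulo $M$, form the word $b+H^p(z,\xi)$. Hence (P3) holds at time $k+1$. No quantity is ever redefined, so the recursion defines the entire sequence \eqref{eq_traj}.

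\emph{Step 4: The residuals are small.} Put $\mathbf{e}_k\coloneqq\mathbf{v}_k-\mathbf{u}_k-F^0(\Xi_k)$. The entries $v_{i,k-d_i}$ are $p(k)$-regular, because $q$ divides $d_i$. By Step 1 and (P3), the action terms of phase $p(k)$ therefore read exactly the word $z$ and the triple $(\xi,\gamma,\varsigma)$ of stage $k$. These terms and the idle terms were included in $\bar v_{i,k}$. The remaining relay terms supply the summands of $v_{1,k}$ in \eqref{eq_traj} that belong to messages $k'$ with $\iota(k')<k$.

Thus $\mathbf{e}_k$ has only three contributions: the rounding in 1), the change of the clock digit in 4), and the summands that belong to messages $k'$ with $\iota(k')=k$. The first two add up to at most $\Gamma R=W_0$ in absolute value. The last ones lie in distinct message fields of level zero and add up to at most $W_1/(\Gamma-1)$. It follows that
\begin{equation}\label{eq_residual}
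\norm{\mathbf{e}_k}\leq W_1\leq\min\{P,\Theta\}.
\end{equation}

\emph{Step 5: A single plant generates the trajectory.} Messages do not alter data digits, so $Z_k(\Xi_s)=Z_k(\bar\Xi_s)$ for all $k,s\geq0$. In particular, $Z_k(\Xi_k)=\zeta_k\notin D_k$. By \eqref{eq_forbidden}, this gives $\Xi_k\notin\hat X$, and also $\Xi_k\neq\Xi_s$ whenever $0\leq s<k<T$ and $k-s>\tau$. If $0<k-s\leq\tau<R$, then $v_{1,k-1}$ and $v_{1,s-1}$ have different clock digits, so again $\Xi_k\neq\Xi_s$. Hence $\Xi_0,\dots,\Xi_{T-1}$ are distinct integer vectors at distance at least $1/2$ from $X$. Define
\begin{equation*}
F^1(\Xi)\coloneqq F^0(\Xi)+\sum_{k=0}^{T-1}\mathbf{e}_k\max\big\{0,\,1-2\norm{\Xi-\Xi_k}\big\}.
\end{equation*}
The supports of the added functions have disjoint interiors, and these functions vanish on $X$. So $F^1=F^0$ on $X$, and $F^1(\Xi_k)=\mathbf{v}_k-\mathbf{u}_k$ for $k<T$. By Lemma~\ref{lem_plant}, \eqref{eq_scale} and \eqref{eq_residual}, the map $F^1$ has Lipschitz constant at most $31\Theta<K$ and is bounded by $A+3qP<1/h$.

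It remains to make the plant analytic. Let $F^\sigma$ be the convolution of $F^1$ with a Gaussian density of variance $\sigma^2$. It is real-analytic, satisfies the same two bounds, and converges uniformly to $F^1$ as $\sigma\to0$. Let $Y=X\cup\{\Xi_0,\dots,\Xi_{T-1}\}$. For each $x\in Y$, choose a function $L_x$, a polynomial times a Gaussian, that equals one at $x$ and zero on the rest of $Y$. These functions are analytic, bounded and Lipschitz. Since both bounds on $F^1$ are strict, the map
\begin{equation*}
F\coloneqq F^\sigma+\sum_{x\in Y}\big(F^1(x)-F^\sigma(x)\big)L_x
\end{equation*}
is $K$-Lipschitz and bounded by $1/h$ for small $\sigma$. It agrees with $F^1$ on $Y$, and in particular it vanishes at the origin. In the original units, $F\in\mathcal{F}_K$.

\emph{Step 6: The mistakes.} Since $F=F^0$ on $X$, the controller selects the same sampling points for $F$ and receives the same values. The entries of $\Xi_0$ lie in $[0,P)$, so $\Xi_0$ is admissible by \eqref{eq_scale}. By induction on $k$, the closed loop with $F$ and $\Xi_0$ reproduces the constructed $\mathbf{u}_k$ and $\mathbf{v}_k$ for all $k<T$. If moreover $p(k)=q-1$, then Lemma~\ref{lem_plant}, \eqref{eq_residual}, the choice of $\varsigma$ and \eqref{eq_scale} give
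\begin{equation*}
|y_{1,k+d}|=|v_{1,k}|\geq|u_{1,k}+\varsigma A|-3qP\geq A-3qP>\beta/h.
\end{equation*}
There are $\lfloor T/q\rfloor$ such values of $k$.
\end{proof}

Choosing $M$ as large as possible yields the main result.

\begin{theorem}\label{thm_main}
There is an absolute constant $C$ such that, under Assumption~\ref{asmp},
\begin{equation}\label{eq_main}
\left(\frac{(1-\beta)K}{(n\log_2K)^{Cq^2}}\right)^{E}\ \leq\ \mathcal{N}_q(K,\beta)\ \leq\ 2q\,81^n\Big(2+\log_2\frac{K^{q-1}}{\beta}\Big)K^E,
\end{equation}
where $E=n(d+(q+1)/2)$. In particular, $\log\mathcal{N}_q(K,\beta)/\log K\to E$ as $K\to\infty$, for fixed $d_1,\dots,d_m$, $q$ and $\beta$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm_upper}(i) gives $\mathcal{N}_q\leq N_0+4dn_{\rm s}\leq2N_0$, which implies the upper bound.

For the lower bound, put $\lambda=n\log_2K\geq2$. Recall that $m,d,q\leq n$ and $E\leq2n^2$. For $2\leq M\leq K$, the numbers $\tau$, $S$, $\Gamma$ and $R$ in \eqref{eq_gameparam} and \eqref{eq_plantparam} are therefore bounded by an absolute power of $\lambda$. Since $B\Lambda=\Gamma M(\Gamma R)^{2q}$, there is an absolute constant $C_0>0$ such that
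\begin{equation*}
32\Theta\leq\frac{M\lambda^{C_0q^2}}{1-\beta},\qquad240q\tau\leq\lambda^{C_0}.
\end{equation*}
Let $x=(1-\beta)K\lambda^{-C_0q^2}$ and $C=2C_0+1$. The left-hand side of \eqref{eq_main} is at most $(x\lambda^{-C_0-1})^E$. We always have $\mathcal{N}_q\geq1$, because $y_{1,0}=1$ is allowed. This settles the case $x<2$.

If $x\geq2$, take $M=\lfloor x\rfloor\geq x/2$, so that $32\Theta\leq K$. By Theorem~\ref{thm_lower}, every controller either uses at least $T$ samples or makes at least $\lfloor T/q\rfloor$ mistakes on some plant. Hence
\begin{equation*}
\mathcal{N}_q\geq\max\Big\{1,\Big\lfloor\frac{M^E}{120q\tau}\Big\rfloor\Big\}\geq\frac{M^E}{240q\tau}\geq\big(x\lambda^{-C_0-1}\big)^E.\qedhere
\end{equation*}
\end{proof}

We finally return to the scheme of \cite{report,scheme}. To fit Definition~\ref{def_controller}, start it at time $d$ after $d$ zero inputs, and apply zero inputs whenever its optimization problem has no solution. The experiment, basis functions, horizon, weights, error bounds, input constraint set and minimizers may be chosen by any deterministic rules that use the class $\mathcal{F}_K$ and the observed data.

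\begin{corollary}\label{cor_scheme}
Let $K\geq4$ and $0<\beta<1$. Suppose that this scheme, or any other $d$-step controller, uses offline data of length $N$ and achieves $\norm{\mathbf{y}_k}\leq\beta$ for all $k\geq k_0$, all $F\in\mathcal{F}_K$ and all $\norm{\Xi_0}\leq1$. Then $N+k_0$ is at least the left-hand side of \eqref{eq_main} with $q=\gcd(d_1,\dots,d_m)$. For fixed relative degrees and fixed $\beta$, this gives, as $K\to\infty$,
\begin{equation*}
N+k_0\geq K^{n(d+1)-o(1)}\ \text{ in general},\qquad N+k_0\geq K^{n(3d+1)/2-o(1)}\ \text{ if }d_1=\dots=d_m.
\end{equation*}
In the second case, the exponent is attained by a $d$-step controller, and a one-step controller achieves the same guarantee with $N+k_0\leq K^{n(d+1)+o(1)}$.
\end{corollary}

\begin{proof}
A $d$-step controller is also a $q$-step controller for every divisor $q$ of $d$, and the hypothesis allows at most $k_0$ mistakes. Theorem~\ref{thm_main} gives the lower bounds. Theorem~\ref{thm_upper}(i), with $q=d$ and with $q=1$, gives the last statement.
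\end{proof}

A practical exponential stability estimate $\norm{\mathbf{y}_k}\leq c\varrho^k+\beta'$, with $c\geq1$, $0<\varrho<1$ and $0\leq\beta'<\beta$, yields $k_0=\lceil\ln(c/(\beta-\beta'))/\ln(1/\varrho)\rceil$. Thus, unless this settling time is itself of the order of the lower bound, the data length must be. This applies to every fixed residual radius below the value one that the zero input already guarantees.

\begin{remark}
Let $m=q=1$, fix $\beta$, and let $K=n^{2C+1}$. For large $n$, we have $\log_2K\leq n$, so the base on the left of \eqref{eq_main} is at least $(1-\beta)n$. Hence $\mathcal{N}_1=\exp(\Theta(n^2\log n))$. Under state feedback, $\exp(O(n\log n))$ samples suffice by Remark~\ref{rem_state}.
\end{remark}

\begin{remark}
The results are worst-case statements over $\mathcal{F}_K$, a class that places no uniform bound on higher derivatives. The lower bound is informative only when $K$ exceeds the denominator in \eqref{eq_main} divided by $1-\beta$, and it does not cover randomized controllers that may fail with positive probability. The upper bound uses the additive input in \eqref{eq_sys}, and we do not claim that the Hankel matrix scheme of \cite{report} attains it. For $d$-step controllers with unequal relative degrees, Corollary~\ref{cor_scheme} gives a lower bound, but we have not determined the exact exponent.
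\end{remark}

\begin{thebibliography}{99}
\bibitem{report} M.~Alsalti, V.~G. Lopez, J.~Berberich, F.~Allg\"ower, and M.~A. M\"uller, ``Practical exponential stability of a robust data-driven nonlinear predictive control scheme,'' \emph{arXiv:2204.01150}, 2022.

\bibitem{scheme} M.~Alsalti, V.~G. Lopez, J.~Berberich, F.~Allg\"ower, and M.~A. M\"uller, ``Data-driven nonlinear predictive control for feedback linearizable systems,'' \emph{arXiv:2211.06339}, 2022.

\bibitem{Berberich} J.~Berberich, J.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower, ``Data-driven model predictive control with stability and robustness guarantees,'' \emph{IEEE Transactions on Automatic Control}, vol.~66, no.~4, pp.~1702--1717, 2021.

\bibitem{Tsiamis} A.~Tsiamis, I.~Ziemann, M.~Morari, N.~Matni, and G.~J. Pappas, ``Learning to control linear systems can be hard,'' \emph{arXiv:2205.14035}, 2022.

\bibitem{ChenHazan} X.~Chen and E.~Hazan, ``Black-box control for linear dynamical systems,'' in \emph{Conference on Learning Theory}, 2021.

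\bibitem{He} J.~He, F.~Zhao, Y.~Li, Y.~Ju, F.~D\"orfler, and H.~Hjalmarsson, ``Fundamental limits of data-driven predictive control,'' \emph{arXiv:2611.15289}, 2026.

\bibitem{Koochakzadeh} A.~Koochakzadeh and J.~G. Makin, ``Sharp sample complexity for Lyapunov-based control of unknown systems,'' \emph{arXiv:2612.00518}, 2026.

\bibitem{XieGuo} L.-L. Xie and L.~Guo, ``How much uncertainty can be dealt with by feedback?,'' \emph{IEEE Transactions on Automatic Control}, vol.~45, no.~12, pp.~2203--2217, 2000.

\bibitem{LiuGame} Z.~Liu, ``A game-theoretic characterization of feedback capability for fully coupled vector-valued nonparametric systems,'' \emph{arXiv:2608.08028}, 2026.

\bibitem{Yu} C.~Yu, G.~Shi, S.-J. Chung, Y.~Yue, and A.~Wierman, ``Competitive control with delayed imperfect information,'' \emph{arXiv:2010.11637}, 2020.

\bibitem{Boffi} N.~M. Boffi, S.~Tu, and J.-J.~E. Slotine, ``Regret bounds for adaptive nonlinear control,'' \emph{arXiv:2011.13101}, 2020.

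\bibitem{LiuBandit} Y.~Liu, Y.~Chen, and L.~Huang, ``Lipschitz bandits with arbitrary feedback delays,'' \emph{arXiv:2608.15036}, 2026.

\bibitem{Ho} D.~Ho, H.~M. Le, J.~C. Doyle, and Y.~Yue, ``Online robust control of nonlinear systems with large uncertainty,'' \emph{arXiv:2103.11055}, 2021.

\bibitem{McShane} E.~J. McShane, ``Extension of range of functions,'' \emph{Bulletin of the American Mathematical Society}, vol.~40, pp.~837--842, 1934.

\bibitem{Milanese} M.~Milanese and C.~Novara, ``Set membership identification of nonlinear systems,'' \emph{Automatica}, vol.~40, no.~6, pp.~957--975, 2004.

\bibitem{Zuckerman} D.~Zuckerman, ``Randomness-optimal oblivious sampling,'' \emph{Random Structures \& Algorithms}, vol.~11, no.~4, pp.~345--367, 1997.

\bibitem{Dvir} Z.~Dvir and A.~Wigderson, ``Kakeya sets, new mergers, and old extractors,'' \emph{SIAM Journal on Computing}, vol.~40, no.~3, pp.~778--792, 2011.

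\bibitem{Erdos} P.~Erd\H{o}s and J.~L. Selfridge, ``On a combinatorial game,'' \emph{Journal of Combinatorial Theory, Series A}, vol.~14, pp.~298--301, 1973.
\end{thebibliography}
\end{document}
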